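\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\aL}{\alpha^{L}}
\newcommand{\aH}{\alpha^{H}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\kmin}{\kappa^{H}_{\min}}
\newcommand{\kmax}{\kappa^{L}_{\max}}
\newcommand{\kpool}{\kappa^{\mathrm{pool}}}
\newcommand{\kP}{\kappa^{P}}
\newcommand{\Rev}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Universalization, Patience, and Credible Fiscal Reform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fiscal signaling game of Mu\~noz-Sobrado (2025), an elite privately observes a two-state Markov value of public goods and chooses between provision and rents, and moral citizens adjust their compliance to what they infer. Keeping that paper's revenue-maximizing tax rates and off-path beliefs, we find every Markov equilibrium in which posteriors are nondecreasing in the prior, for every discount factor and degree of persistence. Once the high-value elite strictly prefers to provide, there are between one and three such equilibria, each described by a solution of one scalar condition. This gives the exact morality threshold for pooling at provision within the class, and it fills the interval of morality that the earlier analysis left open. It also shows that the earlier uniqueness claim fails when the state is persistent and the elite is patient. Allowing arbitrary dependence on the public history, we give a necessary and sufficient bound on the discount factor for credible reform to be the only equilibrium throughout the interior of the separating interval.
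\end{abstract}

\end{frontmatter}

\section{Introduction}

When does spending on public goods convince taxpayers that those goods are worth paying for? \citet{munoz2025}, henceforth MS, studies this question for citizens with Homo Moralis preferences \citep{alger2013}, who weigh what would happen if everyone reported income as they do. Their compliance rises with the value they attribute to public spending. An elite that knows this value can therefore enlarge the tax base by providing public goods, as long as a low-value elite would not do the same. MS calls this separating outcome \emph{credible reform}.

The main dynamic results of MS (Propositions~4.1 and~4.2 and Corollary~4.2) describe equilibrium as a function of the degree of morality $\kappa$. Separation is an equilibrium between two thresholds $\kmin$ and $\kmax$, where it is claimed to be unique. Pooling at provision is obtained above a third threshold $\kpool>\kmax$. The proofs leave three questions open. They produce no equilibrium between $\kmax$ and $\kpool$. They give only an upper bound on the morality needed for pooling when the state is persistent. And they treat only strategies that ignore both the public belief and the history.

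This paper takes up these questions in the same game, with the same binary allocation, revenue-maximizing tax rates, and off-path beliefs.

Our first result, Theorem~\ref{thm:main}, characterizes all \emph{monotone Markov equilibria}, those in which play depends on the public belief and posteriors are nondecreasing in the prior. For $\kappa>\kmin$ there are three possible outcomes. Separation occurs exactly when $\kappa\le\kmax$. Partial separation occurs exactly when $\kmax<\kappa<\kpool$. Pooling at provision occurs exactly when $\kappa\ge\kP$, for a new threshold $\kP$. If the state is i.i.d., or if the discount factor is at most an explicit number $\delta^*$, the monotone Markov equilibrium is unique and the bound of MS is tight. Otherwise there are exactly three such equilibria whenever $\kP<\kappa<\kpool$.

The threshold $\kP$ can lie inside the separating interval. A patient low-value elite may provide at a loss because it expects the state to improve, and taking rents would depress the beliefs it will face at that point. Example~\ref{ex:counter} meets all the assumptions of MS and contradicts the uniqueness claim made there. Corollary~\ref{cor:robust} identifies the largest interval on which that claim holds, among monotone Markov equilibria, for every discount factor and every persistent or i.i.d.\ chain.

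Our second result, Theorem~\ref{thm:history}, allows arbitrary dependence on the public history. Separation is the only equilibrium for all $\kappa$ strictly between $\kmin$ and $\kmax$ if and only if the discount factor is at most a second explicit number $\delta^U$.

\paragraph*{Related literature}
The model is due to MS, who builds on \citet{besley2020}. We know of no later solution of this game. The closest dynamic model is \citet{phelan2006}, where a government's hidden type follows a Markov chain, a betrayal resets its reputation, and the Markov equilibrium is unique. One of his types is committed to good behavior. Here both types optimize, and multiplicity arises because today's low type values the reputation it will need as a high type. \citet{lukyanov2026} study fiscal mimicry with a committed type and two periods.

Several of our ingredients are familiar. Mixing by a low type holds beliefs at a lower barrier in \citet{barisaac2003} and \citet{daley2012}. \citet{starkov2020} shows that signaling takes the form of attrition when payoffs are monotone in reputation. Pooling at the highest signal under D1 goes back to \citet{cho1990}. Dynamic signaling with D1-type refinements is studied by \citet{toxvaerd2017} and, with evolving types, by \citet{sweeting2020}. We count equilibria with a variation-diminishing argument in the style of \citet{karlin1968}, and our history-dependent equilibria use punishments in the style of \citet{abreu1986}. What is new here is the complete list of monotone Markov equilibria of the fiscal game, together with the exact thresholds.

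Section~\ref{sec:model} recalls the model. Section~\ref{sec:dyn} states the results, Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Baseline Model}\label{sec:model}

An elite sets a tax rate $t\in[0,1]$ and spends a share $g\in[0,1]$ of revenue on a public good of value $\alpha$. Of the remainder, the elite keeps the fraction $\theta=1/(1+\sigma)$ and citizens receive $s=\sigma\theta=1-\theta$. The parameter $\sigma\in(0,1)$ measures institutional quality, so $s<\theta$.

Citizens have unit income, morality $\kappa$, and a quadratic misreporting cost scaled by $c>0$. Their utility is linear in $\alpha$, so only its posterior mean $p$ matters. By Lemma~2.1 of MS, their optimal reports yield revenue
\begin{equation}\label{eq:rev}
\Rev(t,g,p)=t\,\max\Big\{0,\;1-\frac{t}{c}\big(1-\kappa[gp+(1-g)s]\big)\Big\}.
\end{equation}
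The elite's payoff is $[\alpha g+\theta(1-g)]\,\Rev(t,g,p)$. The peak of the Laffer curve gives
\begin{equation}\label{eq:peak}
\Rev(t,g,p)\le\frac{c}{4\,[\,g(1-\kappa p)+(1-g)(1-\kappa s)\,]}.
\end{equation}

As in the dynamic analysis of MS, the elite chooses between \emph{provision} ($g=1$) and \emph{rents} ($g=0$), and revenue is at the peak. Section~\ref{sec:robust} relaxes this. Revenue in the two cases is
\[
T_1(p)=\frac{c}{4(1-\kappa p)},\qquad T_0=T_1(s).
\]
Provision pays the elite $\alpha T_1(p)$, and rents pay $R\equiv\theta T_0$.

\begin{assumption}\label{ass}
The value of the public good is $\aL$ or $\aH$, with $0<\aL<s<\aH$. Morality satisfies $0<\kappa<1/\aH$.
\end{assumption}

The assumption is maintained throughout. It covers both the weak-high state ($\aH\le\theta$) and the strong-high state ($\aH>\theta$) of MS. We call $\kappa$ \emph{admissible} if it also meets the bounds imposed there, $\kappa\le1$ and $\kappa\aH<1-c/2$. None of our thresholds depends on $c$.

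\section{Dynamics and asymmetric information}\label{sec:dyn}

\subsection{Environment and timing}

In each period $n=0,1,\dots$ the elite privately observes its type $j\in\{L,H\}$, that is, the value $\alpha_n=\alpha^j$. It then acts, and citizens update and report. Citizens learn about the state only from the elite's actions. The elite discounts at $\delta\in[0,1)$. The next type is $H$ with probability $q^j$, where $0<q^L\le q^H<1$. Let
\[
\lambda=q^H-q^L,\qquad \rho=\frac{q^L}{1-\lambda},\qquad \ab=\rho\aH+(1-\rho)\aL,\qquad K=\frac{\aH}{\aL}.
\]

Beliefs are probabilities of type $H$. The initial prior is the stationary probability $\rho$. A posterior $y$ leads to the next prior $\Pi(y)=q^L+\lambda y$, so all priors lie in $X=[q^L,q^H]$. We write $T(y)=T_1(\aL+(\aH-\aL)y)$, which is strictly increasing in $y$.

\begin{definition}[Equilibrium]\label{def:eq}
A strategy gives the probability $\gamma_j(h)$ that type $j$ provides after the public history $h$ of past actions. Let $y^1(h)$ and $y^0(h)$ be the posteriors after provision and after rents. They follow Bayes' rule when the action has positive probability. Otherwise $y^1(h)=1$ and $y^0(h)=0$, as in MS. The strategy is an \emph{equilibrium} if it is optimal for both types after every history.
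\end{definition}

\begin{definition}[Monotone Markov equilibrium]\label{def:mme}
An equilibrium is \emph{Markov} if $\gamma_L$ and $\gamma_H$ are functions of the current prior $x\in X$ and are optimal from every such prior \citep{maskin2001}. It is \emph{monotone} if $y^1(x)$ and $y^0(x)$ are nondecreasing in $x$.
\end{definition}

Monotonicity says that, after the same action, a better prior never leads to a worse posterior. It does not assume that provision is good news. The strategies in MS, pure or mixed, depend on the current type alone, and all of them generate monotone posteriors.

The thresholds of MS are
\[
\kmin=\frac{\theta-\aH}{\aH(\theta-s)},\qquad
\kmax=\frac{\theta-\aL}{\theta\aH-\aL s},\qquad
\kpool=\frac{\theta-\aL}{\theta\ab-\aL s}.
\]
They satisfy $\kmin<\kmax<\min\{\kpool,1/\aH\}$, and $\kmin<0$ in the strong-high state. Cross-multiplying shows that
\begin{equation}\label{eq:signs}
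\aH T(1)-R,\qquad \aL T(1)-R,\qquad \aL T(\rho)-R
\end{equation}
have the signs of $\kappa-\kmin$, $\kappa-\kmax$, and $\kappa-\kpool$, respectively.

\subsection{Equilibrium characterization}

\begin{definition}[Floor profile]
For $f\in[q^L,1]$, the \emph{profile with floor $f$} is
\[
\gamma_H(x)=1,\qquad \gamma_L(x)=\min\Big\{1,\ \frac{x(1-f)}{(1-x)f}\Big\}.
\]
Its posteriors are $y^1(x)=\max\{x,f\}$ and $y^0(x)=0$.
\end{definition}

The floor determines the outcome. If $f=1$, the types separate. If $\rho<f<1$, they separate partially: the low type always mixes, and provision always leads to the posterior $f$. If $f\le\rho$, both types provide forever. Different floors in this last range differ only in how beliefs recover after a deviation.

Let $m_k=\ab-\lambda^k(\ab-\aL)$ be the expected value of the public good $k$ periods after a low state. Starting from $y_0=f$, continued provision generates the posteriors $y_{k+1}=\max\{\Pi(y_k),f\}$. Thus $y_k=f$ if $f\ge\rho$, and $y_k=\rho-\lambda^k(\rho-f)$ if $f\le\rho$. Define
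\begin{equation}\label{eq:F}
F(f)=\aL T(f)+\sum_{k=1}^{\infty}\delta^k m_k\,\big[T(y_k)-T(y_{k-1})\big].
\end{equation}
This is the low type's return to provision at the floor. The first term is its current payoff. The sum is the value of not delaying the recovery of beliefs by one period. For $f\ge\rho$ the sum vanishes.

\begin{proposition}[Reduction to a floor]\label{prop:floor}
Let $\kappa>\kmin$. The monotone Markov equilibria are exactly the floor profiles for which
\begin{equation}\label{eq:floor}
\begin{cases}
F(f)\ge R & \text{if } f=q^L,\\
F(f)=R & \text{if } q^L<f<1,\\
F(f)\le R & \text{if } f=1.
\end{cases}
\end{equation}
\end{proposition}

The number of equilibria therefore depends on the shape of $F$. Let $\delta^*$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:dstar}
\aL(1-\delta)(1-\delta\lambda^2)=\delta(1-\lambda)^2(\ab-\aL).
\end{equation}
It does not depend on morality, enforcement, or institutions.

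\begin{lemma}[Shape of the return to provision]\label{lem:shape}
The function $F$ is continuous. If $\lambda=0$ or $\delta\le\delta^*$, it is strictly increasing on $[q^L,1]$. Otherwise there is $\hat f\in[q^L,\rho)$ such that $F$ is strictly increasing on $[q^L,\hat f]$, strictly decreasing on $[\hat f,\rho]$, and strictly increasing on $[\rho,1]$.
\end{lemma}

\begin{lemma}[The pooling threshold]\label{lem:cross}
Let $M=\max_{q^L\le f\le\rho}F(f)$. There is a unique $\kP$ with $\max\{0,\kmin\}<\kP\le1/\aH$ such that $M-R$ has the sign of $\kappa-\kP$ for all $\kappa\in(0,1/\aH)$.
\end{lemma}

\begin{theorem}[Equilibrium characterization]\label{thm:main}
If $\kappa<\kmin$, the only equilibrium is pooling at rents. If $\kappa=\kmin$, the low type takes rents and the high type is indifferent. If $\kappa>\kmin$, monotone Markov equilibria exist, and each has one of the following outcomes.
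\begin{enumerate}
\item \textbf{Separation.} This is the outcome of a monotone Markov equilibrium if and only if $\kappa\le\kmax$.
\item \textbf{Partial separation.} This is such an outcome if and only if $\kmax<\kappa<\kpool$. The floor is the solution of $\aL T(f)=R$. In each period, provision has ex ante probability $\rho/f$ and multiplies the tax base by $T(f)/T_0=\theta/\aL$.
\item \textbf{Pooling at provision.} This is such an outcome if and only if $\kappa\ge\kP$.
\end{enumerate}
For $\kappa>\kmin$, the number of monotone Markov equilibria is as follows.
\begin{enumerate}
\item[(a)] If $\lambda=0$ or $\delta\le\delta^*$, there is exactly one, and $\kP=\min\{\kpool,1/\aH\}$.
\item[(b)] If $\lambda>0$ and $\delta>\delta^*$, then $\kP<\kpool$ unless both are at least $1/\aH$. There are exactly three if $\kP<\kappa<\kpool$, two if $\kappa\in\{\kP,\kpool\}$, and one otherwise.
\end{enumerate}
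\end{theorem}

In the region of partial separation, extra morality no longer raises the fiscal multiplier. It lowers the floor instead, so provision becomes more frequent and less informative. When there are three equilibria, two of them pool and the third separates fully or partially. Both types of elite prefer the third, which pays the low type $R>\aL T(\rho)$ and the high type more than $\aH T(\rho)$ in each period.

\subsection{Pooling inside the separating interval}

\begin{example}\label{ex:counter}
Let $\sigma=1/9$, $c=0.2$, $\aL=0.05$, $\aH=0.85$, $q^L=0.45$, $q^H=0.95$, $\delta=0.95$, and $\kappa=1$. Then $\theta=0.9$ and $s=0.1$. This is a weak-high state satisfying the assumptions of MS, with $\kmin\approx0.07<\kappa<\kmax\approx1.12$.

Measure payoffs in units of $c/4$, so that $R=1$ and $T_1(p)=1/(1-p)$. At the floor $f=q^L$ we have $T(y_k)=T_1(m_{k+1})$, and
\[
(m_1,m_2,m_3,m_4)=(0.41,\ 0.59,\ 0.68,\ 0.725).
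\]
All terms of \eqref{eq:F} are positive, and the first four give
\[
F(q^L)>0.084+0.289+0.365+0.298>1=R.
\]
By Proposition~\ref{prop:floor}, it is an equilibrium for both types to provide after every history. By continuity, the same holds for $\kappa$ slightly below one.
\end{example}

This strategy belongs to the class considered by MS, and it satisfies D1 (Proposition~\ref{prop:free}). The example therefore contradicts Corollary~4.2 of MS. The proof of that corollary treats the low type's one-period incentive constraint as necessary for pooling, whereas the supporting lemma only addresses its sufficiency. The next result gives the part of the claim that holds regardless of patience and persistence.

\begin{corollary}[Uniqueness for all discount factors and chains]\label{cor:robust}
The equation
\begin{equation}\label{eq:kinf}
\frac{\aH}{1-\kappa\aH}-\frac1\kappa\ln\frac{1-\kappa\aL}{1-\kappa\aH}=\frac{\theta}{1-\kappa s}
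\end{equation}
has a unique root $\kappa^\infty\in(0,1/\aH)$, and $\kmin<\kappa^\infty<\kmax$. Separation is the only monotone Markov equilibrium for every $\delta\in[0,1)$ and every $0<q^L\le q^H<1$ if and only if $\kmin<\kappa\le\kappa^\infty$.
\end{corollary}

\subsection{History-dependent equilibria}

We now drop the Markov and monotonicity requirements. Define
\begin{gather*}
\beta=\frac{\delta q^L}{1-\delta+\delta q^L},\qquad r=q^H+(1-q^H)\beta,\qquad \mu=\max\{0,\,q^H-Kq^L\},\\
\Gamma=K\beta+\delta^2\mu r .
\end{gather*}
As $\delta$ goes from $0$ to $1$, $\Gamma$ increases strictly from $0$ to $K+\mu>1$. Let $\delta^U\in(0,1)$ be the discount factor at which $\Gamma=1$.

\begin{theorem}[Uniqueness among all equilibria]\label{thm:history}
Let $\kmin<\kappa<\kmax$.
\begin{enumerate}
\item If $\delta\le\delta^U$, separation after every history is the only equilibrium.
\item If $\delta>\delta^U$ and $\kappa$ is close enough to $\kmax$, there is another equilibrium. In it the low type provides with positive probability in period $0$, and both actions have positive probability after every history.
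\item If
\begin{equation}\label{eq:stick}
\aL T(q^L)+\beta\aH\,[T(1)-T(q^L)]\ \ge\ R,
\end{equation}
there is an equilibrium in which both types provide in period $0$. If \eqref{eq:stick} fails and $\delta(1+\lambda)\le1$, separation is the only equilibrium with $\gamma_H(h)\ge\gamma_L(h)$ for all $h$.
\end{enumerate}
If $\lambda=0$, separation is the only equilibrium if and only if \eqref{eq:stick} fails.
\end{theorem}

Parts 1 and 2 show that the bound $\delta^U$ is sharp. The equilibrium in part 2 has no off-path actions, so no restriction on off-path beliefs can remove it. The two terms of $\Gamma$ correspond to two ways of deterring rents. The first is a period of mimicry right after rents are taken. The second is a later period of mimicry that occurs only if the elite has meanwhile revealed a high state.

\subsection{Robustness and extensions}\label{sec:robust}

Suppose now that the elite may choose any $(t,g)\in[0,1]^2$ before citizens update, and that revenue is given by \eqref{eq:rev}. We call this the \emph{free-policy game}.

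For a Markov profile and an off-path policy, let $G_j(y)$ be type $j$'s gain from that policy when it leads to the posterior $y$. The gain includes the continuation value from the prior $\Pi(y)$. As in MS, the D1 criterion \citep{banks1987} excludes type $j$ if the set $\{y:G_j(y)\ge0\}$ is a proper subset of $\{y:G_{j'}(y)>0\}$ for the other type $j'$.

\begin{proposition}[Free choice of policy]\label{prop:free}
Let $\kappa>\kmin$ be admissible.
\begin{enumerate}
\item Every equilibrium in Proposition~\ref{prop:floor}, with tax rates at the Laffer peak, is an equilibrium of the free-policy game under off-path beliefs that satisfy D1.
\item If $\kappa>\kmax$, the free-policy game also has a separating equilibrium that satisfies D1. The high type provides, taxes below the Laffer rate, and collects $(\theta/\aL)\,T_0$.
\end{enumerate}
\end{proposition}

By part 1, the multiplicity in Theorem~\ref{thm:main} does not come from restricting the elite's policies. Part 2 applies the logic of limit pricing \citep{milgrom1982}. An elite that can forgo revenue is able to make reform credible at every admissible $\kappa>\kmin$.

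\section{Discussion}\label{sec:disc}

\paragraph*{Which regions are admissible}
Since $\theta+s=1$, the inequality $\kmax\le1$ is equivalent to $\aL+\aH\ge1$. This fails in the weak-high state. There, partial separation and the values of $\kappa$ near $\kmax$ lie outside the admissible range, and the relevant departure from MS is pooling inside the separating interval, as in Example~\ref{ex:counter}. In a strong-high state with $\aL+\aH>1$ and $c$ small, a neighborhood of $\kmax$ is admissible. Partial separation and part 2 of Theorem~\ref{thm:history} then apply to admissible parameters.

\paragraph*{Scope}
The proofs of Proposition~\ref{prop:floor} and Theorem~\ref{thm:history} use the form of $T$ only through its continuity, positivity, and strict monotonicity, and through the signs in \eqref{eq:signs}. The count of equilibria and the thresholds in $\kappa$ rely on the quadratic cost. We do not list all history-dependent equilibria, or all equilibria of the free-policy game. For $\delta>\delta^U$, we obtain the exact range of $\kappa$ on which separation is unique among history-dependent equilibria only in the cases covered by part 3 of Theorem~\ref{thm:history}.

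\section{Conclusion}\label{sec:concl}

Can moral taxpayers make fiscal reform informative? They can, but whether reform must be informative depends on the elite's horizon. Among monotone Markov equilibria, an impatient elite moves from rents to separation, then to partial separation, and then to pooling as morality rises. With a patient elite and a persistent state, pooling can coexist with separation, so the same fundamentals support both an informative reform and uninformative provision.

\paragraph*{Directions for future research}
The exact pooling threshold among all history-dependent equilibria remains open. So does the case of more than two states, where taking rents need not reset beliefs to a single point.

\appendix
\section{Proofs}

For a pair $v=(v_L,v_H)$, write $E_jv=q^jv_H+(1-q^j)v_L$. Payoffs are bounded and discounted, so a strategy is optimal if and only if no one-period deviation is profitable.

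\subsection{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

\begin{proof}
Fix a monotone Markov equilibrium with values $V_j(x)$, and put
\[
W_j(y)=\delta E_jV(\Pi(y)),\qquad P_j(y)=\alpha^jT(y)+W_j(y),\qquad Q_j(y)=R+W_j(y).
\]
Then $V_j(x)=\max\{P_j(y^1(x)),\,Q_j(y^0(x))\}$. With $D=V_H-V_L$, we have $W_H(y)-W_L(y)=\delta\lambda D(\Pi(y))$.

\paragraph{1. Values are nondecreasing}
For fixed $y^0$ and $y^1$, the Bellman equation defines a contraction on pairs of bounded functions on $X$. It maps nondecreasing pairs to nondecreasing pairs. Hence $V_j$ and $W_j$ are nondecreasing, and $P_j$ is strictly increasing.

\paragraph{2. Priors at which the low type takes rents}
Suppose $\gamma_L(x)=0$. Then $y^1(x)=1$. Since $\aH T(1)>R$, we have $P_H(1)>Q_H(y)$ for all $y$. So $\gamma_H(x)=1$ and $y^0(x)=0$. It follows that $V_H(x)=P_H(1)$ is the maximum of $V_H$ and that $V_L(x)=Q_L(0)$ is the minimum of $V_L$. For $x'\ge x$, monotonicity gives $y^1(x')=1$. As $x'<1$, this forces $\gamma_L(x')=0$.

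\paragraph{3. A bound on the high type's gain from better beliefs}
Let $\Delta$ denote the increment of a function from a smaller to a larger argument. We claim that
\begin{equation}\label{eq:ratio}
\Delta V_H\le K\,\Delta V_L\qquad\text{and}\qquad \Delta W_H\le K\,\Delta W_L .
\end{equation}
Let $S\ge0$ be the supremum of $\Delta V_H-K\Delta V_L$ over all pairs $x\le x'$.

First, $\Delta W_H-K\Delta W_L\le\delta S$ for all $y\le y'$. To see this, consider the increments of $V$ from $\Pi(y)$ to $\Pi(y')$. If $\Delta V_H\le\Delta V_L$, then $\Delta W_H\le\Delta W_L\le K\Delta W_L$, because $q^H\ge q^L$. Otherwise $\Delta W_H\le\delta\Delta V_H$ and $\Delta W_L\ge\delta\Delta V_L$.

Now fix $x\le x'$. Suppose some action is used with positive probability both by type $H$ at $x'$ and by type $L$ at $x$. Then $\Delta V_H$ is at most the increment in $H$'s payoff from that action, and $\Delta V_L$ is at least the increment in $L$'s payoff from it. The increment in current payoffs is $K$ times as large for $H$ as for $L$; under rents both are zero. Hence $\Delta V_H-K\Delta V_L\le\delta S$.

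If there is no such action, two cases remain. In the first, $\gamma_L(x)=0$, and $\Delta V_H\le0$ by step~2. In the second, $\gamma_L(x)=1$ and $\gamma_H(x')=0$. Step~2 gives $\gamma_L(x')>0$, so $y^1(x')=0$. Monotonicity gives $y^1(x)=0$, so $\gamma_H(x)=0$. Then $y^0(x)=1$, and therefore $y^0(x')=1$. Thus $V_H(x)=V_H(x')=Q_H(1)$.

In all cases $\Delta V_H-K\Delta V_L\le\delta S$. So $S=0$, which proves \eqref{eq:ratio}.

\paragraph{4. Provision is never bad news}
Suppose $\gamma_L(x)>\gamma_H(x)$. Then $y^1<y^0$ at $x$, the low type weakly prefers provision, and the high type weakly prefers rents. Taking increments from $y^1$ to $y^0$ and using \eqref{eq:ratio},
\[
\aH T(y^1)=K\aL T(y^1)\ge K(R+\Delta W_L)>R+\Delta W_H\ge\aH T(y^1).
\]
This is a contradiction. So $\gamma_H\ge\gamma_L$, and hence $y^1\ge y^0$, at every prior.

\paragraph{5. The difference $D$ is nondecreasing}
Let $S'\ge0$ be the supremum of $D(x)-D(x')$ over $x\le x'$. If $\gamma_L(x')=0$, then $D(x')$ is the maximum of $D$ by step~2. Otherwise steps 2 and 4 show that both types provide with positive probability at both priors. At each of them,
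\[
D=(\aH-\aL)\,T(y^1)+\delta\lambda D(\Pi(y^1)).
\]
So $D(x)-D(x')\le\delta\lambda S'$. Hence $S'=0$.

\paragraph{6. The high type always provides}
At any prior, the high type's gain from provision over rents exceeds the low type's by
\begin{equation}\label{eq:sc}
(\aH-\aL)\,T(y^1)+\delta\lambda\big[D(\Pi(y^1))-D(\Pi(y^0))\big]>0 .
\end{equation}
Thus $\gamma_H(x)=1$ whenever $\gamma_L(x)>0$. Step~2 covers the other priors. It follows that $y^0(x)=0$ and $y^1(x)\ge x$ for all $x$.

\paragraph{7. The floor}
Let $f=y^1(q^L)$. By monotonicity, $y^1(x)\ge\max\{x,f\}$. If $f=1$, equality holds. If $f<1$, the low type provides with positive probability at $q^L$, so $P_L(f)\ge Q_L(0)$. Whenever $y^1(x)>f$, the low type then strictly prefers provision, which gives $y^1(x)=x$. So $y^1(x)=\max\{x,f\}$ in all cases. Bayes' rule identifies the strategy as the profile with floor $f$.

\paragraph{8. Which floors are equilibria}
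Every floor profile has monotone posteriors. If $f=1$, its values do not depend on the prior. The gains from provision are $\aH T(1)-R>0$ and $\aL T(1)-R=F(1)-R$. So the profile is an equilibrium if and only if $F(1)\le R$.

If $f<1$, both types provide with positive probability at every prior. In an equilibrium, values must therefore equal those from always providing,
\[
V_j(x)=\sum_{k\ge0}\delta^k\,\mathbb{E}[\alpha_k\mid\alpha_0=\alpha^j]\,T(y_k(x)),
\]
where $y_0(x)=\max\{x,f\}$ and $y_{k+1}(x)=\max\{\Pi(y_k(x)),f\}$. Define $W_j$, $P_j$, and $Q_j$ from these functions. The profile is an equilibrium if and only if provision is weakly preferred by both types at every prior, with the low type indifferent at each $x<f$.

Each $y_k(x)$ is nondecreasing in $x$, and the conditional expectation is weakly larger for $H$ than for $L$. So $V_L$ and $D$ are nondecreasing. By \eqref{eq:sc}, the high type's constraint follows from the low type's. The low type's gain $P_L(\max\{x,f\})-Q_L(0)$ is nondecreasing in $x$, and it is constant for $x\le f$. With $y_k$ as in \eqref{eq:F},
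\[
W_L(f)=\sum_{k\ge1}\delta^km_kT(y_k),\qquad W_L(0)=\sum_{k\ge1}\delta^km_kT(y_{k-1}).
\]
The constant value of the gain is therefore $F(f)-R$. It must be zero if $f>q^L$ and nonnegative if $f=q^L$, and these conditions suffice.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape}}

\begin{proof}
The series \eqref{eq:F} converges uniformly, so $F$ is continuous. We have $F=\aL T$ on $[\rho,1]$. This identity holds on all of $[q^L,1]$ if $\delta=0$, and also if $\lambda=0$, since then $q^L=\rho$. So assume $\delta,\lambda>0$ and consider $f\le\rho$.

Put $u=\rho-f$, $A=1-\kappa\ab>0$, and $B=\kappa(\aH-\aL)$. Rearranging \eqref{eq:F},
\[
F(f)=\frac c4\sum_{k\ge0}\frac{w_k}{A+B\lambda^ku},\qquad w_k=\delta^k(m_k-\delta m_{k+1}).
\]
The sequence $m_k-\delta m_{k+1}=(1-\delta\lambda)m_k-\delta(1-\lambda)\ab$ increases strictly to $(1-\delta)\ab>0$. Hence there is $k_0\ge0$ with $w_k<0$ for $k<k_0$ and $w_k>0$ for $k>k_0$.

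Differentiating term by term, $F'(f)$ is a positive multiple of
\[
Z(u)=\sum_{k\ge0}w_k\lambda^k\left(\frac{A+B\lambda^{k_0}u}{A+B\lambda^ku}\right)^{2}.
\]
The ratio in parentheses is strictly decreasing in $u$ for $k<k_0$, constant for $k=k_0$, and strictly increasing for $k>k_0$. So $Z$ is strictly increasing. Summing geometric series,
\begin{align*}
Z(0)&=\aL-(1-\lambda)\sum_{k\ge1}\delta^k\lambda^{k-1}m_k\\
&=\frac{\aL(1-\delta)(1-\delta\lambda^2)-\delta(1-\lambda)^2(\ab-\aL)}{(1-\delta\lambda)(1-\delta\lambda^2)} .
\end{align*}
The numerator is strictly decreasing in $\delta$ on $[0,1]$ and vanishes at $\delta^*$.

If $\delta\le\delta^*$, then $Z(u)>0$ for all $u>0$, so $F$ is strictly increasing. If $\delta>\delta^*$, then $Z$ is negative near $u=0$ and changes sign at most once. This gives the stated shape.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

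\begin{proof}
Extend $T_1$ by its formula to $(-\infty,\aH]$, and note that $T_1(-\infty)=0$. Let $\psi_\infty(p)=\max\{\aL,p\}$. For a measurable function $\psi$ that does not depend on $\kappa$ and satisfies $0\le\psi\le\psi_\infty$, put
\[
I(\psi)=\int_{-\infty}^{\aH}\psi(p)\,T_1'(p)\,dp .
\]
Since $R=\theta\int_{-\infty}^sT_1'(p)\,dp$,
\begin{equation}\label{eq:kernel}
\frac{I(\psi)-R}{T_1'(s)}=\int_{-\infty}^{\aH}\big[\psi(p)-\theta\,\mathbf 1\{p\le s\}\big]\left(\frac{1-\kappa s}{1-\kappa p}\right)^{2}dp .
\end{equation}
For $p<s$, the bracket is at most $s-\theta<0$, and the squared ratio is strictly decreasing in $\kappa$. For $p>s$, the bracket is nonnegative, and the squared ratio is increasing in $\kappa$. So \eqref{eq:kernel} is strictly increasing in $\kappa$. It tends to $-\infty$ as $\kappa\downarrow0$, by monotone convergence on $(-\infty,s]$.

For $f\le\rho$, let $p_k=\aL+(\aH-\aL)y_k$. Then $F(f)=I(\psi_f)$, where $\psi_f$ equals $\aL$ on $(-\infty,p_0]$, equals $\delta^km_k$ on $(p_{k-1},p_k]$ for $k\ge1$, and is zero elsewhere. Because $f\ge q^L$, we have $m_k\le p_{k-1}$. Hence $0\le\psi_f\le\psi_\infty$. Moreover $\psi_f=0$ on $(\ab,\aH]$, so
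\begin{equation}\label{eq:Mbound}
M<I(\psi_\infty)<\aH T(1).
\end{equation}

The function $F$ is jointly continuous in $(f,\kappa)$, and the maximum defining $M$ is attained. Therefore $(M-R)/T_1'(s)$ is continuous and strictly increasing in $\kappa$. By \eqref{eq:Mbound}, it is negative for small $\kappa$ and for $\kappa\le\kmin$. Let $\kP$ be its zero in $(0,1/\aH)$ if there is one, and $1/\aH$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\kappa\le\kmin$, no current payoff exceeds $R$, and the elite can secure $R$ in every period. All continuation values equal $R/(1-\delta)$, so each type maximizes its current payoff. The low type strictly prefers rents, which gives $y^1=1$. The high type strictly prefers rents if $\kappa<\kmin$ and is indifferent if $\kappa=\kmin$.

Let $\kappa>\kmin$ and apply Proposition~\ref{prop:floor}.

\paragraph{1. Floors above $\rho$}
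On $[\rho,1]$ we have $F=\aL T$. By \eqref{eq:signs}, the floor $f=1$ satisfies \eqref{eq:floor} if and only if $\kappa\le\kmax$. A floor in $(\rho,1)$ does so for some $f$ if and only if $\kmax<\kappa<\kpool$, and that $f$ is unique. So there is exactly one equilibrium floor above $\rho$ if $\kappa<\kpool$, and none otherwise.

For $f\in(\rho,1)$, the priors that occur are $\rho$, $q^L$, and $\Pi(f)$, all of which are below $f$. At such a prior $x$, provision has probability $x/f$. The prior has mean $\rho$ in every period, so the ex ante probability is $\rho/f$. The equation $\aL T(f)=\theta T_0$ gives the multiplier.

\paragraph{2. Floors at most $\rho$}
Any solution of \eqref{eq:floor} in $[q^L,\rho]$ requires $M\ge R$. Conversely, suppose $M\ge R$. If $F(q^L)\ge R$, then $q^L$ is a solution. Otherwise the intermediate value theorem gives one. By Lemma~\ref{lem:cross}, pooling at provision occurs if and only if $\kappa\ge\kP$.

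\paragraph{3. Counting}
In case (a), $F$ is strictly increasing, so \eqref{eq:floor} has exactly one solution. Also $M=\aL T(\rho)$, so $\kP=\min\{\kpool,1/\aH\}$.

In case (b), $M=F(\hat f)>\aL T(\rho)$ for every $\kappa$. This gives $\kP<\kpool$ whenever either is below $1/\aH$. By Lemma~\ref{lem:shape}, the interval $[q^L,\hat f]$ contains one solution if $R\le M$ and none otherwise. The interval $(\hat f,\rho]$ contains one if $\aL T(\rho)\le R<M$ and none otherwise. In terms of morality, these conditions read $\kappa\ge\kP$ and $\kP<\kappa\le\kpool$. Adding the solution from step~1, which exists when $\kappa<\kpool$, gives the stated counts.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}

\begin{proof}
In the notation of \ref{app:cross}, integration by parts gives
\[
I(\psi_\infty)=\aH T_1(\aH)-\int_{\aL}^{\aH}T_1(p)\,dp .
\]
So \eqref{eq:kinf} is the equation $I(\psi_\infty)=R$. By \eqref{eq:kernel}, the difference $I(\psi_\infty)-R$ is negative for small $\kappa$ and changes sign at most once. It tends to $+\infty$ as $\kappa\uparrow1/\aH$. The root is therefore unique. Since $\aL T(1)<I(\psi_\infty)<\aH T(1)$, it lies in $(\kmin,\kmax)$.

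If $\kmin<\kappa\le\kappa^\infty$, then \eqref{eq:Mbound} gives $M<R$ for all $\delta$, $q^L$, and $q^H$. By Theorem~\ref{thm:main}, separation is the only monotone Markov equilibrium. If $\kappa\le\kmin$, pooling at rents is an equilibrium.

Finally, let $\kappa>\kappa^\infty$. Every pair $(\rho,\lambda)\in(0,1)\times[0,1)$ arises from some chain. As $\delta\uparrow1$,
\[
F(q^L)\ \longrightarrow\ \aL T_1(\aL)+\sum_{k\ge0}m_k\,[T_1(m_{k+1})-T_1(m_k)] .
\]
The sum is a Riemann--Stieltjes sum for $\int_{\aL}^{\ab}p\,dT_1(p)$ with mesh $(1-\lambda)(\ab-\aL)$. Letting $\lambda\uparrow1$ and then $\rho\uparrow1$, the right-hand side tends to $I(\psi_\infty)>R$. Hence $F(q^L)>R$ for some parameters, and pooling at provision is then an equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:history}}

\begin{proof}
Put $\varepsilon=R-\aL T(1)>0$ and $\eta=\aH T(1)-R>0$. Separation is an equilibrium, and it gives each type its highest possible current payoff in every period. For any equilibrium, let $\ell_j(h)\ge0$ be the amount by which type $j$'s value at $h$ falls short of its value under separation. Let $z(h)=T(1)-T(y^1(h))$. Writing $h1$ and $h0$ for the successors of $h$, optimality means that each type uses only actions attaining the minimum in
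\begin{align}
\ell_L(h)&=\min\{\varepsilon+\aL z(h)+\delta E_L\ell(h1),\ \ \delta E_L\ell(h0)\},\label{eq:lL}\\
\ell_H(h)&=\min\{\aH z(h)+\delta E_H\ell(h1),\ \ \eta+\delta E_H\ell(h0)\}.\label{eq:lH}
\end{align}
In each line, the first entry is the loss from provision.

Let $N=\sup_h\ell_H(h)$ and $\Lambda=\sup_h\ell_L(h)$, both finite. By \eqref{eq:lL}, $\Lambda\le\delta[q^LN+(1-q^L)\Lambda]$, that is,
\begin{equation}\label{eq:Lam}
\Lambda\le\beta N .
\end{equation}
If $N=0$, all losses vanish, and \eqref{eq:lL}--\eqref{eq:lH} force separation after every history. If $\gamma_L(h)=0$, then $z(h)=0$, and \eqref{eq:lH} and \eqref{eq:Lam} give
\begin{equation}\label{eq:sep}
\ell_H(h)\le\delta rN\le\delta N .
\end{equation}

\paragraph{1. Uniqueness when $\Gamma\le1$}
Put $\nu=K(1-q^L)-(1-q^H)>0$ and
\[
\Phi=\sup_h\max\{0,\ \mu\ell_H(h)-\nu\ell_L(h)\}.
\]
If $\gamma_L(h)>0$, the first entry attains the minimum in \eqref{eq:lL}. Subtracting $K$ times that entry from the first entry of \eqref{eq:lH},
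\begin{equation}\label{eq:mimic}
\begin{split}
\ell_H(h)-K\ell_L(h)&\le-K\varepsilon+\delta\big[(q^H-Kq^L)\ell_H(h1)-\nu\ell_L(h1)\big]\\
&\le-K\varepsilon+\delta\Phi .
\end{split}
\end{equation}

We claim that $\Phi\le\mu\delta rN$. This is clear if $\mu=0$. If $\mu>0$, then $\nu=\mu+K-1\ge K\mu$, because $\mu<1$. At histories with $\gamma_L>0$, inequality \eqref{eq:mimic} gives
\[
\mu\ell_H-\nu\ell_L\le\mu(\ell_H-K\ell_L)\le\delta\Phi .
\]
At the other histories, \eqref{eq:sep} gives $\mu\ell_H-\nu\ell_L\le\mu\delta rN$. So $\Phi\le\max\{\delta\Phi,\mu\delta rN\}$, and the claim follows.

Combining the claim with \eqref{eq:Lam}, \eqref{eq:sep}, and \eqref{eq:mimic},
\[
N\le\max\{\delta N,\ \Gamma N-K\varepsilon\}.
\]
If $\Gamma\le1$, this forces $N=0$.

\paragraph{2. A second equilibrium when $\Gamma>1$}
Let $\chi=1$ if $\mu>0$ and $\chi=0$ otherwise. Set
\[
n=\frac{K\varepsilon}{\Gamma-1},\qquad z=\frac{n\,(1-\chi\delta^2q^Hr)}{\aH}>0 .
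\]
As $\kappa\uparrow\kmax$, we have $\varepsilon\to0$, while $\eta$ and $T(1)-T(q^H)$ have positive limits. For $\kappa$ close to $\kmax$, therefore, $n<\eta$ and there is $y\in(q^H,1)$ with $T(y)=T(1)-z$.

Play starts in phase $\mathsf A$ of the following three phases.
\begin{itemize}
\item In phase $\mathsf A$, the high type provides. At the prior $x\le q^H$, the low type provides with probability $x(1-y)/[(1-x)y]\in(0,1)$, so provision leads to the posterior $y$. Play moves to $\mathsf B$ after provision and stays in $\mathsf A$ after rents.
\item In phase $\mathsf B$, the types separate. Play moves to $\mathsf A$ if $\chi=1$ and the elite provides. Otherwise it moves to $\mathsf S$.
\item In phase $\mathsf S$, the types separate forever.
\end{itemize}
We verify that the losses $(\ell_L,\ell_H)$ equal $(\beta n,n)$ in $\mathsf A$, $(0,\chi\delta rn)$ in $\mathsf B$, and $(0,0)$ in $\mathsf S$.

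In $\mathsf A$, the high type's loss from provision is $\aH z+\chi\delta^2q^Hrn=n$. The low type's loss from provision is
\[
\varepsilon+\aL z+\chi\delta^2q^Lrn=\varepsilon+\frac nK\,(1-\delta^2\mu r)=\beta n .
\]
Its loss from rents is $\delta[q^Ln+(1-q^L)\beta n]=\beta n$, so it is indifferent. In $\mathsf B$, the high type loses $\chi\delta rn$ from provision, and the low type loses nothing from rents. In both phases, rents would cost the high type at least $\eta>n$. Thus \eqref{eq:lL}--\eqref{eq:lH} hold, and the prescribed actions attain the minima. Both actions have positive probability in every phase.

\paragraph{3. Condition \eqref{eq:stick}}
Put $\bar z=T(1)-T(q^L)$. Condition \eqref{eq:stick} is equivalent to
\begin{equation}\label{eq:stick2}
\beta\aH\bar z\ge\varepsilon+\aL\bar z .
\end{equation}

Suppose it holds. Let both types provide until provision has occurred once, and let them separate forever after. In the initial phase the prior is $\rho$ in period $0$ and $q^L$ after a deviation. The losses from provision are therefore at most $\varepsilon+\aL\bar z$ for the low type and $\aH\bar z$ for the high type, with equality at the prior $q^L$. By \eqref{eq:stick2}, the low type's loss from rents satisfies
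\[
\delta\big[q^L\aH\bar z+(1-q^L)(\varepsilon+\aL\bar z)\big]\ge\varepsilon+\aL\bar z .
\]
Since $\aH\bar z\ge\varepsilon+\aL\bar z$ and $q^H\ge q^L$, the high type's loss from rents is at least
\[
\eta+\varepsilon+\aL\bar z=\aH T(1)-\aL T(q^L)>\aH\bar z .
\]
So the profile is an equilibrium.

Now suppose that \eqref{eq:stick2} fails, that $\delta(1+\lambda)\le1$, and that $\gamma_H\ge\gamma_L$ after every history. Part~1 covers $\delta=0$, so let $\beta>0$. The bound on $\delta$ is equivalent to $\beta q^H\le q^L$. Also $\beta(1-q^H)\le1-q^L$, so $\beta E_H\ell\le E_L\ell$ at every history. Provision never lowers the belief, so $0\le z(h)\le\bar z$. If $\gamma_L(h)>0$, then \eqref{eq:lL}--\eqref{eq:lH} give
\[
\beta\ell_H(h)-\ell_L(h)\le(\beta\aH-\aL)z(h)-\varepsilon\le-\zeta,
\]
where $\zeta=\min\{\varepsilon,\ \varepsilon+\aL\bar z-\beta\aH\bar z\}>0$. With \eqref{eq:Lam} and \eqref{eq:sep}, this yields $N\le\max\{\delta N,\ N-\zeta/\beta\}$. Hence $N=0$.

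If $\lambda=0$, then $\delta(1+\lambda)<1$, and the two types have the same continuation value after each action. The high type's gain from provision exceeds the low type's by $(\aH-\aL)T(y^1(h))>0$. So $\gamma_H\ge\gamma_L$ holds in every equilibrium, which proves the last statement.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

\begin{proof}
Admissibility makes every Laffer rate less than one, so the prescribed policies are feasible. For a policy $(t,g)$ and a posterior $y$ with mean $p$, let $\tau=\Rev(t,g,p)$. From \eqref{eq:peak},
\begin{equation}\label{eq:twobounds}
g\tau\le T(y),\qquad [\alpha^jg+\theta(1-g)]\,\tau\le\max\{\alpha^jT(y),R\}.
\end{equation}
The second inequality holds because a ratio of positive affine functions of $g$ is maximized at an endpoint. Note also that $\aL T(0)<R$.

\paragraph{1. Floor equilibria}
If $f=1$, continuation values do not depend on beliefs. By \eqref{eq:twobounds}, no deviation is profitable under any posterior. D1 never excludes both types, so we may choose any beliefs that satisfy it.

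If $f<1$, assign the posterior $0$ to every off-path policy. Fix a prior $x$ and let $\hat y=\max\{x,f\}$. In the notation of \ref{app:floor}, $V_j(x)=P_j(\hat y)$, so
\[
G_j(y)=[\alpha^jg+\theta(1-g)]\,\tau-\alpha^jT(\hat y)+W_j(y)-W_j(\hat y).
\]
For $y\ge\hat y$, inequality \eqref{eq:ratio} gives $G_H(y)\le KG_L(y)$. For $y<\hat y$, inequality \eqref{eq:twobounds} and the monotonicity of $D$ give
\[
G_H(y)-G_L(y)=(\aH-\aL)\big(g\tau-T(\hat y)\big)+\delta\lambda\big[D(\Pi(y))-D(\Pi(\hat y))\big]\le0 .
\]
In both cases $G_H(y)>0$ implies $G_L(y)>0$. So D1 does not exclude the low type, and the assigned posterior satisfies it. By \eqref{eq:twobounds}, $G_L(0)\le Q_L(0)-V_L(x)\le0$. Hence $G_H(0)\le0$ as well, and no deviation is profitable.

\paragraph{2. Separation through a lower tax rate}
If $\kappa>\kmax$, then $R/\aL<T(1)$. By continuity, there is $t^\circ$ below the Laffer rate with $\Rev(t^\circ,1,\aH)=R/\aL$. Let the high type choose $(t^\circ,1)$, let the low type take rents at the Laffer rate, and assign the posterior $0$ to all other policies.

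Continuation values do not depend on beliefs. The low type earns $R$ from either on-path policy, and the high type earns $KR>R$ from its own. For an off-path policy,
\[
G_H(y)=[\aH g+\theta(1-g)]\,\tau-KR\le KG_L(y),
\]
so D1 does not exclude the low type. Finally, \eqref{eq:twobounds} gives $G_L(0)\le0$, and hence $G_H(0)\le0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abreu(1986)]{abreu1986}
Abreu, D., 1986. Extremal equilibria of oligopolistic supergames. Journal of Economic Theory 39, 191--225.

\bibitem[Alger and Weibull(2013)]{alger2013}
Alger, I., Weibull, J.W., 2013. Homo moralis: Preference evolution under incomplete information and assortative matching. Econometrica 81, 2269--2302.

\bibitem[Banks and Sobel(1987)]{banks1987}
Banks, J.S., Sobel, J., 1987. Equilibrium selection in signaling games. Econometrica 55, 647--661.

\bibitem[Bar-Isaac(2003)]{barisaac2003}
Bar-Isaac, H., 2003. Reputation and survival: Learning in a dynamic signalling model. Review of Economic Studies 70, 231--251.

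\bibitem[Besley(2020)]{besley2020}
Besley, T., 2020. State capacity, reciprocity, and the social contract. Econometrica 88, 1307--1335.

\bibitem[Cho and Sobel(1990)]{cho1990}
Cho, I.-K., Sobel, J., 1990. Strategic stability and uniqueness in signaling games. Journal of Economic Theory 50, 381--413.

\bibitem[Daley and Green(2012)]{daley2012}
Daley, B., Green, B., 2012. Waiting for news in the market for lemons. Econometrica 80, 1433--1504.

\bibitem[Karlin(1968)]{karlin1968}
Karlin, S., 1968. Total Positivity, Vol.~I. Stanford University Press.

\bibitem[Lukyanov and Ly(2026)]{lukyanov2026}
Lukyanov, G., Ly, H., 2026. The fiscal alibi: Hidden spending needs and government reputation. arXiv:2609.25072.

\bibitem[Maskin and Tirole(2001)]{maskin2001}
Maskin, E., Tirole, J., 2001. Markov perfect equilibrium: I. Observable actions. Journal of Economic Theory 100, 191--219.

\bibitem[Milgrom and Roberts(1982)]{milgrom1982}
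Milgrom, P., Roberts, J., 1982. Limit pricing and entry under incomplete information: An equilibrium analysis. Econometrica 50, 443--459.

\bibitem[Mu\~noz-Sobrado(2025)]{munoz2025}
Mu\~noz-Sobrado, E., 2025. Universalization and the origins of fiscal capacity. arXiv:2510.17481. Result numbers refer to the revised version.

\bibitem[Phelan(2006)]{phelan2006}
Phelan, C., 2006. Public trust and government betrayal. Journal of Economic Theory 130, 27--43.

\bibitem[Starkov(2020)]{starkov2020}
Starkov, E., 2020. Only time will tell: Credible dynamic signaling. arXiv:2007.09568.

\bibitem[Sweeting et~al.(2020)]{sweeting2020}
Sweeting, A., Roberts, J.W., Gedge, C., 2020. A model of dynamic limit pricing with an application to the airline industry. Journal of Political Economy 128, 1148--1193.

\bibitem[Toxvaerd(2017)]{toxvaerd2017}
Toxvaerd, F., 2017. Dynamic limit pricing. RAND Journal of Economics 48, 281--306.

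\end{thebibliography}

\end{document}
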